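\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{openquestion}{Open Question}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\bm{A}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bT}{\bm{T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bth}{\bm{\theta}}
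\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bom}{\bm{\omega}}

\title{The Density of Attainable Discrepancy Vectors\\ in Uniformly Random Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bA$ be the incidence matrix of $m$ independent uniformly random subsets of $n$
elements. If $n\ge Cm\log m$, then typically some coloring $\bx\in\{-1,1\}^n$ makes
the signed discrepancy $\bA\bx$ vanish up to parity. We ask which \emph{other} values
$\bA\bx$ takes. Every value has the right parities and is the signed discrepancy of
a fractional coloring. We prove that for $m\ln^4m\le n\le e^{c_0m}$, with probability
tending to $1$ as $m\to\infty$, the fraction of the vectors with these two properties
that are attained is
\[
 \exp\Big(-\Big(\frac{3}{4\pi}+o(1)\Big)\frac{m^3\ln^2m}{n^2}+o(1)\Big).
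\]
In this range, the two necessary conditions therefore become almost always sufficient
at the threshold $n\asymp m^{3/2}\ln m$. The proof combines a Fourier-analytic
estimate for random vectors in a thin slab with the Park--Pham theorem.
\end{abstract}

\section{Introduction}

Let $\bA\in\{0,1\}^{m\times n}$ be the incidence matrix of a system of $m$ sets on $n$
elements. A \emph{coloring} is a vector $\bx\in\{-1,1\}^n$, and its \emph{signed
discrepancy} $\bA\bx$ lists the imbalances of the sets. Discrepancy theory asks how
close the set
\[
 \cD:=\{\bA\bx:\bx\in\{-1,1\}^n\}
\]
comes to the origin. For random set systems with many elements, it comes as close as
parity allows. Hoberg and Rothvoss~\cite{HR19} proved this for $n\ge Cm^2\log m$ when
the incidences are independent and not too sparse. They applied Fourier inversion to
$\bA\bx$ for a random coloring, building on Kuperberg, Lovett and Peled~\cite{KLP12}.
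Franks and Saks~\cite{FS20} independently used a similar approach.
Potukuchi~\cite{Pot18} reached the optimal order $n\ge Cm\log m$ for uniformly random
sets, and Altschuler and Niles-Weed~\cite{ANW22} did so for general densities.

These results place one point in the support of the random vector $\bA\bx$. Here we
ask for the whole support. There are two evident constraints: $\cD$ lies in the
shifted lattice $\Lambda:=\bA\bm 1+2\setZ^m$ and in the \emph{zonotope}
$Z:=\bA[-1,1]^n$. We write
\[
 \cL:=\Lambda\cap Z
\]
and call the points of $\cL\setminus\cD$ \emph{holes}. How many elements are needed
before holes are rare? Equivalently, take a uniformly random integer right-hand side
$\bb$ for which the linear program $\bA\bx=\bb$, $\bx\in[0,1]^n$ is feasible. Then
$|\cD|/|\cL|$ is the probability that it has a $0/1$ solution.

For the deterministic matrix that contains all $2^m$ possible columns, $\cD$ is an
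affine copy of the set of degree sequences of hypergraphs. Bach, Eisenbrand and
Pinchasi~\cite{BEP25} showed that for large $m$ it has holes, and that they form a
$2^{-\Omega(m)}$ fraction of $\cL$. Holes for uniform hypergraphs had been found by
Liu~\cite{Liu13}. For random matrices, the closest result we know is due to Borst,
Dadush and Mikulincer~\cite{BDM23}. For entries that are uniform on an integer
interval and $n\ge\mathrm{poly}(m)$, they show that all lattice points of a small ball
around a multiple of the mean column are subset sums. In low dimension, the picture of
random subset sums filling their zonotope apart from a boundary shell also appears in
the work of Jin and Mao~\cite{JM26}. To our knowledge, the order of the threshold in
growing dimension was not known.

We determine the threshold and the limiting density around it. We also determine the
exponential rate at which the density vanishes below it. Throughout, we set
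\[
 \kappa:=\frac{3}{4\pi}\cdot\frac{m^3\ln^2m}{n^2}.
\]

\begin{theorem}\label{thm:main}
There is a constant $c_0>0$ with the following property. Suppose that
$m\ln^4m\le n\le e^{c_0m}$, and draw $\bA\in\{0,1\}^{m\times n}$ uniformly at random.
Then for every fixed $\eps>0$, with high probability,
\[
 e^{-(1+\eps)\kappa-\eps}\le\frac{|\cD|}{|\cL|}\le e^{-(1-\eps)\kappa+\eps}.
\]
\end{theorem}

In this paper, ``with high probability'' means with probability tending to $1$ as
$m\to\infty$, uniformly in $n$.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with high
probability.
\begin{enumerate}
\item[(i)] If $n/(m^{3/2}\ln m)\to0$, then almost all points of $\cL$ are holes. If
this ratio tends to $\infty$, then almost none are.
\item[(ii)] If $n/(m^{3/2}\ln m)\to\alpha\in(0,\infty)$, then
$|\cD|/|\cL|= e^{-3/(4\pi\alpha^2)}+o(1)$. Moreover, $\cD$ differs from
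$\Lambda\cap(1-\frac{\kappa}{m})Z$ in only $o(|\cD|)$ points.
\item[(iii)] The number of distinct subset sums of the columns of $\bA$ is
\[
 |\cD|=\binom nm\frac{\sqrt{m!}}{2^m}\cdot e^{-(1+o(1))\kappa+O(\ln m)}.
\]
\end{enumerate}
\end{corollary}

The threshold is far above $m\log m$, because in high dimension almost all of $Z$ is
close to its boundary, where few colorings are available. It is also below the bound
$m^2$ suggested by the usual rounding of a basic solution, which makes an error of
length about $m$ in a body of inradius about $n$.

We use two ideas from earlier work. Correcting a solution with columns that are almost
parallel to a face is the method of small reduced costs, used by Dyer and
Frieze~\cite{DF89} and in~\cite{BDM23}. Showing that the central spike of a Fourier
integral dominates is the method of~\cite{KLP12,HR19}. Our difficulty is that the
constant in $\kappa$ leaves only $\Theta(m\log m)$ useful columns, all conditioned to
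lie in a thin slab, and we must use all but an $\eps$ fraction of their entropy. We
therefore apply Fourier analysis to the \emph{distribution} of the columns, and pass
to the actual columns with the theorem of Park and Pham~\cite{PP24}.

\section{Overview and Preliminaries}

We abbreviate $\ell:=\ln m$ and $d:=m+1$, and assume that $m$ is large. Vectors and
matrices are bold, and $|\cdot|$ is the Euclidean norm. The constants $c,C>0$ may
depend on $\eps$ and on fixed test functions. All $o(1)$ terms are uniform in the
remaining parameters. We set
\begin{equation}\label{eq:delta}
 \rho(n):=n\sqrt{2/\pi},\qquad
 \Delta(n):=\frac{3m^2\ell^2}{4\pi^2\rho(n)}=\frac{\kappa}{m}\cdot\frac{\rho(n)}{2}.
\end{equation}
Here is an outline of the argument.
\begin{enumerate}
\item[(1)] A typical facet of $Z$ is a parallelepiped with about $m^{m/2}$ lattice
points in its cone, up to a factor $e^{O(m)}$. Start from a coloring on the facet.
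Flipping element $j$ moves us inwards by $2Y_j$, where the $Y_j$ are roughly absolute
values of standard Gaussians. They have density $\rho=\rho(n)$ near zero. As for
partitions into distinct parts, the number of sets $X$ with $\sum_{j\in X}Y_j\le D$ is
about $\exp(\pi\sqrt{\rho D/3})$. This equals $m^{m/2}$ for $D=\Delta(n)$, that is, on
the boundary of $(1-\frac\kappa m)Z$. Further out there are too few colorings.
\item[(2)] Slightly further in, the available colorings give almost $m^{m/2}$
different sums. After a translation, enough of them lie within distance $O(m)$ of a
given target.
\item[(3)] It remains to reach one of these sums exactly, using about $m\ell^{1/10}$
further columns. A Fourier estimate shows that the ways of doing so form a spread
family, so a pool of $m\ell^{6/5}$ columns close to the facet contains one of them.
The pool is larger than the one in step (2), but so few of its columns are used that
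their cost is $o(\Delta(n))$.
\end{enumerate}

We need the following known facts on random sign matrices.

\begin{theorem}\label{thm:known}
Let $\bm M\in\{-1,1\}^{d\times d}$ be uniformly random, and let $\bu$ be a unit vector
orthogonal to its first $d-1$ columns.
\begin{enumerate}
\item[(i)] {\rm\cite{KKS95}} $\Pr[\det\bm M=0]\le e^{-cd}$.
\item[(ii)] {\rm\cite{NV14}}
$(\ln|\det\bm M|-\frac12\ln (d-1)!)/\sqrt{\frac12\ln d}$ converges in distribution to
a standard Gaussian.
\item[(iii)] {\rm\cite[Theorem 1.4]{NV18}}
$\Pr[\|\bu\|_\infty\ge\sqrt{k/d}]\le Cd^2e^{-k/C}$ for $k\ge C\ln d$.
\item[(iv)] {\rm\cite[Theorem 4.3]{RV09}} With probability at least $1-e^{-cd}$, one has
$\operatorname{dist}(\tau\bu,\setZ^d)\ge c\min\{|\tau|,\sqrt d\}$ for all
$|\tau|\le e^{cd}$.
\end{enumerate}
\end{theorem}

The next statement is the spread case of the Park--Pham theorem, with the error bound
of Bell~\cite[Theorem 3]{Bel23}. Its predecessors are~\cite{ALWZ21,FKNP21,Rao20}.

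\begin{theorem}\label{thm:spread}
Let $\Sigma$ be a random $R$-element subset of a finite set $\Omega$ such that
$\Pr[Q\subseteq\Sigma]\le q^{|Q|}$ for all $Q\subseteq\Omega$, and let $0<\epsilon<1$.
Retain each element of $\Omega$ independently with probability at least
$48q\log_2(R/\epsilon)$. Then with probability at least $1-\epsilon$ the retained set
contains a possible value of $\Sigma$.
\end{theorem}

Two standard lemmas are proved in the Appendix.

\begin{lemma}\label{lem:round}
Let $\bg_j\in\setR^d$ with $|\bg_j|\le B$, let $w_j\in[0,1]$, and let $\bth$ be a unit
vector. There is a set $X$ such that $\be:=\sum_{j\in X}\bg_j-\sum_jw_j\bg_j$
satisfies $|\be|\le B\sqrt d$ and $|\ip\be\bth|\le B$.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $k\ge m\sqrt\ell$, and let $\ba_1,\dots,\ba_k\in\setR^d$ be independent with
$\E e^{\ip\bu{\ba_j}}\le C$ for $|\bu|\le1$. With probability at least $1-e^{-m}$,
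both $\sum_j\ip\bu{\ba_j}$ and $\sum_j|\ip\bu{\ba_j}|$ are within $o(k)$ of their
expectations, simultaneously for all unit vectors $\bu$.
\end{lemma}

\subsection{Passing to sign vectors}

Let $\bA^j$ be the $j$th column of $\bA$, and let
$\bxi_j:=\pm(1,\bm1-2\bA^j)$ with an independent random sign. The $\bxi_j$ are
independent and uniform in $\{-1,1\}^d$. The linear map
\[
 \bP(u_0,u_1,\dots,u_m):=\tfrac12(u_0-u_1,\dots,u_0-u_m)
\]
has kernel $\setR\bm1$ and satisfies $\bP\bxi_j=\pm\bA^j$. Let $\Gamma$ be the lattice
of vectors in $\setZ^d$ whose coordinates all have the same parity.

For $|I|=m$, the number $2^m|\det\bA_I|$ is the absolute determinant of the matrix
with columns $\bm1$ and $\bxi_j$, $j\in I$. After a random change of the signs of its
rows, this matrix is uniform. Put $\beta:=2^{-m}\sqrt{d!}$. Then
$\E(\det\bA_I)^2=\beta^2$, so every event $\mathcal E$ satisfies
\begin{equation}\label{eq:CS}
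 \E\big[|\det\bA_I|\cdot 1_{\mathcal E}\big]\le\beta\sqrt{\Pr[\mathcal E]}.
\end{equation}
By Theorem~\ref{thm:known}(ii), $\Pr[|\det\bA_I|<\beta/d]=o(1)$. Apply Markov's
inequality to the total weight of the sets $I$ with a small determinant. For any
deterministic weights $\lambda_I\ge0$, this gives with high probability
\begin{equation}\label{eq:weights}
 \sum_I\lambda_I|\det\bA_I|\ge\frac{\beta}{2d}\sum_I\lambda_I.
\end{equation}

A set $S\subseteq[n]$ of size $m-1$ is \emph{simple} if $\det\bA_{S\cup\{j\}}\ne0$ for
all $j\notin S$. It then determines two opposite facets of $Z$, both parallelepipeds.
Let $\bth_S\in\setR^d$ be a unit vector, depending only on $(\bxi_j)_{j\in S}$, that is
orthogonal to these vectors and to $\bm1$. For simple $S$ we have
$\bth_S=\bP^T\bm\nu$, where $\bm\nu$ is normal to the two facets.

Write $\|\bz\|_\pi:=\operatorname{dist}(\bz,\pi\setZ^d)$. A unit vector $\bth$ is
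\emph{good} if, for a small absolute constant $c_1>0$,
\[
 \|\bth\|_\infty\le\ell^{-2}\qquad\text{and}\qquad
 \|\tau\bth\|_\pi\ge c_1\min\{|\tau|,\sqrt d\}\quad\forall\,|\tau|\le m^{10}.
\]
Goodness is unaffected by sign changes of the coordinates. So if $c_0$ is small
enough, Theorem~\ref{thm:known}(i), (iii) and (iv) give
\begin{equation}\label{eq:good}
 \Pr[S\text{ is simple and }\bth_S\text{ is good}]\ge1-e^{-cm/\ell^4}.
\end{equation}

\section{Properties of a thin slab}\label{sec:slab}

In Sections~\ref{sec:slab}--\ref{sec:hit} we fix a good vector $\bth$. We decompose
$\ba=\ba^\perp+\ip\ba\bth\bth$, and for $\delta\in[m^{-2/3},1/\ell]$ we define the
symmetric linear map
\[
 \bT_\delta\ba:=\ba^\perp+U\bth,\qquad\text{where } U=U(\ba):=\ip\ba\bth/\delta.
\]
Let $G(\bz):=\prod_i\cos z_i$. Since $|\cos x|\le e^{-x^2/2}$ for $|x|\le1.6$, we have
$|G(\bz)|\le e^{-\|\bz\|_\pi^2/2}$. If $H$ is smooth with compact support, write
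$H(x)=\int\hat H(\omega)e^{i\omega x}d\omega$. For uniform $\ba\in\{-1,1\}^d$,
\begin{equation}\label{eq:F}
 \E\big[H(U)e^{i\ip\ba\bz}\big]=\delta\int_\setR\hat H(\delta\tau)\,G(\bz+\tau\bth)\,d\tau.
\end{equation}
The range $|\tau|>m^5$ contributes $O(m^{-10})$, by the rapid decay of $\hat H$.

A \emph{slab distribution} $\mu_{H,\delta}$ is the distribution on $\{-1,1\}^d$
proportional to $H(U)$. Here $H\ge0$ is a fixed Riemann integrable function with
compact support and positive integral.

\begin{lemma}\label{lem:slab}
Let $\ba\in\{-1,1\}^d$ be uniform.
\begin{enumerate}
\item[(i)] $\Pr[x\le U\le x+1]\le C\delta$ for all $x\in\setR$.
\item[(ii)] Let $H$ be a fixed Riemann integrable function with compact support. For
$\bze\perp\bth$ with $|\bze|\le1$, and for $|s|\le1$,
\[
 \E\big[H(U)e^{isU+i\ip\ba\bze}\big]
 =\frac{\delta}{\sqrt{2\pi}}\,G(\bze)\int H(x)e^{isx}dx+o(\delta).
\]
\item[(iii)] Under a slab distribution, $|\E\ba^\perp|=o(1)$ and
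$\E e^{\ip\bu{\bT_\delta\ba}}\le C$ for $|\bu|\le1$. Moreover, for unit $\bom$, both
the variance and the first absolute moment of $\ip\bom{\bT_\delta\ba}$ are at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:F} with $\bz=\bm0$ to a translate of a smooth majorant of
$1_{[0,1]}$. Goodness gives $\int_{|\tau|\le m^5}e^{-c\|\tau\bth\|_\pi^2}d\tau\le C$.

For (ii), first let $H$ be smooth, and absorb $e^{isx}$ into it. Fix a large $\tau_1$.
By goodness, the range $\tau_1\le|\tau|\le m^5$ contributes
$O(e^{-c\tau_1^2})$ to the integral in \eqref{eq:F}. For $|\tau|\le\tau_1$,
\[
 G(\bze+\tau\bth)=G(\bze)\,G(\tau\bth)\prod_i(1-\tan\zeta_i\tan\tau\theta_i)
 =G(\bze)e^{-\tau^2/2}+o(1).
\]
Indeed, $\sum_i\tan\zeta_i\tan\tau\theta_i=\tau\ip\bze\bth+O_{\tau_1}(\|\bth\|_\infty)=o(1)$,
and the sum of the squares of these terms is also $o(1)$. Since
$\hat H(\delta\tau)=\hat H(0)+o(1)$, the claim follows on letting $\tau_1\to\infty$.
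A general $H$ is sandwiched between smooth functions, and the case $\bze=\bm0$, $s=0$
bounds the error.

For (iii), tilting the uniform distribution by $e^{\ip\bu\ba}$ gives a product
distribution whose biases are bounded away from $\pm1$. Its Fourier transform at
$\tau\bth$ has modulus at most $e^{-c\|\tau\bth\|_\pi^2}$. The proof of (i) therefore
gives $\E[H(U)e^{\ip\bu\ba}]\le C\delta$ for uniform $\ba$. As $U$ is bounded on the
slab, the exponential moment bound follows. Next, for unit $\bze\perp\bth$ and
$0<t\le1$, part (ii) gives $\E\sin(t\ip\ba\bze)=o(1)$ under the slab distribution.
Hence $|t\E\ip\ba\bze|\le o(1)+Ct^3$, and so $|\E\ba^\perp|=o(1)$. Finally, for
$\Xi:=\ip\bom{\bT_\delta\ba}$, part (ii) gives $|\E e^{i\Xi}|\le1-c$. Now use
$1-|\E e^{i\Xi}|\le\min\{\E|\Xi|,\frac12\operatorname{Var}\Xi\}$.
\end{proof}

We will also use a crude anticoncentration bound. Put $k_0:=\lceil m/\ell\rceil$.
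Suppose that $\ba_1,\dots,\ba_{k_0}\in\{-1,1\}^d$ are independent and have all point
masses at most $m2^{-d}$. This holds for slab distributions. Comparison with uniform
vectors gives, for all $\bv$,
\begin{equation}\label{eq:crude}
 \Pr[\ba_1+\dots+\ba_{k_0}=\bv]\le m^{k_0}k_0^{-d/2}\le m^{-m/2}\ell^m.
\end{equation}

From now on, fix a nonzero smooth function $H_0\ge0$ supported in $[1,2]$. The Fourier
transform of $\mu_{H_0,\delta}$ has spikes that are elongated in the direction $\bth$.
Away from them it is bounded away from $1$.

\begin{lemma}\label{lem:gap}
For each fixed $r_0>0$ there is $c>0$ such that
$|\E_{\ba\sim\mu_{H_0,\delta}}e^{i\ip\ba\bz}|\le1-c$ whenever
$\bz\notin\{\bT_\delta\bom:|\bom|\le r_0\}+\pi\setZ^d$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slab}(ii), the normalizing constant is
$(1+o(1))\delta\sqrt{2\pi}\hat H_0(0)$. Let $\tau_0$ minimize $\|\bz+\tau\bth\|_\pi$ over
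$|\tau|\le m^5$, and let $r$ be the minimum. By goodness, for $t<c_1\sqrt d/2$ the set
$\{|\tau|\le m^5:\|\bz+\tau\bth\|_\pi\le t\}$ has diameter at most $2t/c_1$. Hence
\[
 \int_{|\tau|\le m^5}|G(\bz+\tau\bth)|\,d\tau\le\frac2{c_1}\int_r^\infty t^2e^{-t^2/2}dt+o(1).
\]
By \eqref{eq:F}, this settles the case in which $r$ exceeds a large constant $r_1$.

Otherwise, subtract an element of $\pi\setZ^d$ from $\bz$ so that $\bz+\tau_0\bth$ lies
in $[-\frac\pi2,\frac\pi2]^d$ and has norm at most $r_1$. Write
$\bz=\bze+\frac s\delta\bth$ with $\bze\perp\bth$. Then $|\bze|\le r_1$,
$\|\bze\|_\infty\le\frac\pi2+o(1)$ and $|\bze|^2+s^2>r_0^2$. After a shift, the integral
in \eqref{eq:F} is $\int\hat H_0(\delta\tau-s)G(\bze+\tau\bth)d\tau$, effectively over
$|\tau|\le3m^5$. Large $\tau$ are negligible by goodness. For bounded $\tau$ we have
$|G(\bze+\tau\bth)|\le e^{-|\bze|^2/2-\tau^2/2}$. The transform is thus at most
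$e^{-|\bze|^2/2}|\hat H_0(s)|/\hat H_0(0)+o(1)\le1-c$ in modulus.
\end{proof}

\section{Dominance of the central spike}

In this section $\mu:=\mu_{H_0,\delta}$, $\bar\ba:=\E_\mu\ba$ and
$\tilde\ba:=\bT_\delta\ba$. We fix an integer $R$ with
$m\ell^{1/10}\le R\le2m\ell^{1/10}$. For a small constant $c_2>0$, we call $\bv$
\emph{admissible} if
\[
 \bv\in R\bm1+2\setZ^d\qquad\text{and}\qquad|\bT_\delta(\bv-R\bar\ba)|\le c_2R.
\]
The next lemma says that an admissible vector is a sum of $R$ vectors from the slab
in so many ways that no particular summand is favored.

\begin{lemma}\label{lem:spike}
For each admissible $\bv$ there is a distribution $\mu_{\bv}$ with
$\frac13\mu\le\mu_{\bv}\le3\mu$ whose $k$-fold convolutions $p_k$ satisfy
\[
 p_R(\bv)\ge(c/R)^{d/2}\qquad\text{and}\qquad
 \max_{\bu}p_{R-k}(\bu)\le C^kp_R(\bv)\quad\forall\,1\le k\le R/2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Moving the mean.}
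For $|\bvt|\le1$, reweight $\mu$ by $1+\frac12\sin\ip\bvt{\tilde\ba-\E_\mu\tilde\ba}$ and
normalize. As a function of $\bvt$, the new mean of $\tilde\ba$ has derivative
$\frac12\operatorname{Cov}_\mu(\tilde\ba)\succeq c\bm I$ at $\bm0$. Its second derivative
is bounded by a constant, by Lemma~\ref{lem:slab}(iii). By the inverse function theorem,
its image contains a ball of constant radius around $\E_\mu\tilde\ba$. For small $c_2$
we can therefore choose $\bvt$ so that the new distribution $\mu_{\bv}$ has mean
$\bv/R$. Its density with respect to the uniform distribution has the form
\begin{equation}\label{eq:density}
 \frac1\delta\sum_{\sigma\in\{-1,0,1\}}H_\sigma(U)\,e^{i\sigma\ip{\bvt^\perp}\ba},
\end{equation}
where the $H_\sigma$ are supported in $[1,2]$ and each of their derivatives is bounded
by a constant.

\emph{Step 2: Reduction to the spike.}
Let $\varphi(\bz):=\E_{\mu_{\bv}}e^{i\ip\ba\bz}$ and
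$\psi(\bom):=\varphi(\bT_\delta\bom)=\E_{\mu_{\bv}}e^{i\ip{\tilde\ba}\bom}$. For
$\bu\in k\bm1+2\setZ^d$, Fourier inversion reads
\[
 p_k(\bu)=\pi^{-d}\int_{\setR^d/\pi\setZ^d}\varphi(\bz)^ke^{-i\ip\bu\bz}d\bz.
\]
Under $\mu_{\bv}$, the covariance of $\tilde\ba$ lies between $c\bm I$ and $C\bm I$, and
its one-dimensional marginals have bounded third moments. So there is a constant
$r_0\le\frac12$ such that on the ball $\mathcal B:=\{|\bom|\le r_0\}$,
\begin{equation}\label{eq:hessian}
 |\psi|\ge\tfrac12\qquad\text{and}\qquad c\bm I\preceq-\nabla^2\ln|\psi|\preceq C\bm I.
\end{equation}
For small $r_0$, the set $\bT_\delta\mathcal B$ embeds into the torus. Indeed, suppose
that $\bze+\frac s\delta\bth\in\pi\setZ^d$ with $|\bze|,|s|\le2r_0$. Goodness gives
$|s/\delta|\le2r_0/c_1$, so the vector is shorter than $\pi$ and hence zero.

Let $I_k:=\pi^{-d}\int_{\bT_\delta\mathcal B}|\varphi|^k$. Since $R/d\to\infty$,
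\eqref{eq:hessian} yields
\[
 I_R\ge(c/R)^{d/2}\qquad\text{and}\qquad I_{R-k}\le2^kI_R.
\]
Outside $\bT_\delta\mathcal B$ we have $|\varphi|\le1-c$, by Lemma~\ref{lem:gap} and
$\mu_{\bv}\ge\mu/3$. By Parseval's identity and \eqref{eq:crude},
$\pi^{-d}\int|\varphi|^{2k_0}\le m^{-m/2}\ell^m$. For exponents of at least $R/2$, the
outside therefore contributes at most $(1-c)^{R/4}m^{-m/2}\ell^m=o(I_R)$.
In particular $p_{R-k}(\bu)\le(2^k+o(1))I_R$.

It remains to show that $p_R(\bv)=(1+o(1))I_R$. Draw $\bom\in\mathcal B$ with density
proportional to $|\psi|^R$. It suffices to prove that with probability $1-o(1)$,
\begin{equation}\label{eq:phase}
 \arg\psi(\bom)=\ip{\E\nolimits_{\mu_{\bv}}\tilde\ba}\bom+o(1/R).
\end{equation}

\emph{Step 3: A typical frequency.}
The law of $\bom$ is symmetric, and by \eqref{eq:hessian} it is $cR$-uniformly
log-concave on a convex set. Gaussian concentration for such measures~\cite{Led01}
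shows that every odd $L$-Lipschitz function $f$ satisfies
\[
 \Pr\big[|f(\bom)|>L\ell/\sqrt R\big]\le2e^{-c\ell^2}.
\]
Write $\bom=\bze+s\bth$ with $\bze\perp\bth$. Put $\bm t:=\tan\bze$, taken coordinatewise,
and $\chi:=\ell^3/\sqrt R$. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] $|s|\le\ell/\sqrt R$ and $\|\bze\|_\infty\le\ell/\sqrt R$.
\item[(b)] $|\ip{\bm t}{\tan\bal}|\le\chi$ for all $\bal=\sigma\bvt^\perp+\tau\bth$ with
$\sigma\in\{-1,0,1\}$ and $|\tau|\le\ell$.
\item[(c)] $|\ip{\E_{\mu_{\bv}}\ba}{\bm t-\bze}|\le\chi^3$.
\end{enumerate}
For (b), note that $\|\bal\|_\infty\le1.1$ and $|\tan\bal|\le C\ell$, and take a union
bound over a grid of $m^2$ values of $\tau$. For (c), extend $\tan x-x$ by constants
outside $|x|\le\ell/\sqrt R$. This gives an odd function of $\bom$ with Lipschitz
constant $O(\ell^2/R)$, which agrees with the given one under (a).

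\emph{Step 4: The phase.}
Assume (a)--(c). Since $e^{ia_j\zeta_j}=\cos\zeta_j\,(1+ia_jt_j)$,
\begin{equation}\label{eq:expand}
 \frac{\psi(\bom)}{G(\bze)}=\E_{\mu_{\bv}}\big[e^{isU}Q(\ba)\big],\qquad
 Q(\ba):=\prod_j(1+ia_jt_j).
\end{equation}
Let $Q_k$ be the part of $Q$ of degree $k$ in $\bm t$. We claim that for every function
$f$ whose derivatives on $[1,2]$ are bounded by constants,
\begin{equation}\label{eq:claim}
 \E_{\mu_{\bv}}[f(U)Q_k]=O(\chi^k)\quad(k=0,1,2),\qquad
 \E_{\mu_{\bv}}[f(U)(Q-Q_0-Q_1-Q_2)]=O(\chi^3).
\end{equation}
By \eqref{eq:density} and the computation behind \eqref{eq:F}, the expectation of
$f(U)\prod_j(1+i\lambda a_jt_j)$ is
\[
 \sum_\sigma\int\widehat{fH_\sigma}(\delta\tau)\,F_{\sigma,\tau}(\lambda)\,d\tau,\qquad
 F_{\sigma,\tau}(\lambda):=\prod_j(\cos\alpha_j-\lambda t_j\sin\alpha_j),
\]
where $\bal=\sigma\bvt^\perp+\tau\bth$. For complex $|\lambda|\le1$ we have
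$|F_{\sigma,\tau}(\lambda)|\le\exp(|\bm t|^2-\frac14\sum_j\sin^2\alpha_j)$. By goodness
and the decay of $\widehat{fH_\sigma}$, the range $|\tau|>\ell$ contributes $O(m^{-5})$
to the value at $\lambda=1$. By Cauchy's estimate, it contributes $O(m^{-5})$ to each
coefficient as well.

For $|\tau|\le\ell$ we have $F_{\sigma,\tau}(\lambda)=G(\bal)\prod_j(1-\lambda x_j)$ with
$x_j:=t_j\tan\alpha_j$. By (a) and (b), $|\sum_jx_j|\le\chi$ and $\sum_jx_j^2\le\chi^2$.
The inequality $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$ shows that
$|F_{\sigma,\tau}(\lambda)|\le e^{3/2}|G(\bal)|$ for $|\lambda|=1/\chi$. The $k$th
coefficient is thus at most $e^{3/2}\chi^k|G(\bal)|$. Since
$\int_{|\tau|\le\ell}|G(\bal)|d\tau\le C$, this proves \eqref{eq:claim}.

Now write $e^{isU}=1+isU-\frac12s^2U^2+s^3f_s(U)$ in \eqref{eq:expand} and apply
\eqref{eq:claim}. The terms of total degree $2$ in $(s,\bm t)$ are \emph{real} and of
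size $O(\chi^2)$. The terms of degree $1$ are imaginary and of size $O(\chi)$. All
higher terms add up to $O(\chi^3)$. As $G(\bze)>0$, we obtain
\[
 \arg\psi(\bom)=s\E_{\mu_{\bv}}U+\ip{\E\nolimits_{\mu_{\bv}}\ba}{\bm t}+O(\chi^3).
\]
Together with (c) and $R\chi^3=o(1)$, this gives \eqref{eq:phase}.
\end{proof}

An \emph{oriented vector} is a uniform element of $\{-1,1\}^d$, multiplied by $-1$ if
its inner product with $\bth$ is negative. Lemma~\ref{lem:spike} implies that oriented
vectors can hit any large set of admissible targets.

\begin{lemma}\label{lem:complete}
Let $F$ be a fixed set of at least $m^{m/2}\ell^{-4m}$ admissible vectors. Draw at
least $CR\ell/\delta$ independent oriented vectors, where $C$ is a large constant. With
probability at least $1-2m^{-20}$, some $R$ of them have their sum in $F$.
\end{lemma}

\begin{proof}
Choose $\bv\in F$ uniformly. Then draw $\ba_1,\dots,\ba_R$ independently from
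$\mu_{\bv}$, conditioned on having sum $\bv$. We claim that for every $k\ge1$,
\begin{equation}\label{eq:marginal}
 \Pr[\ba_1=\bu_1,\dots,\ba_k=\bu_k]\le C^k\prod_{j\le k}\mu(\bu_j).
\end{equation}
For $k\le R/2$ this holds conditionally on $\bv$, by Lemma~\ref{lem:spike}. For $k=R$
the tuple determines $\bv$, and $|F|\,p_R(\bv)\ge\ell^{-5m}\ge e^{-R}$ gives the claim.
For $R/2<k<R$, sum this last bound over the remaining vectors.

The tuple is exchangeable, and $\mu\le C2^{-d}/\delta$. By \eqref{eq:marginal}, its
entries are distinct with probability at least $\frac12$. Conditioned on this event,
$\{\ba_1,\dots,\ba_R\}$ satisfies the hypothesis of Theorem~\ref{thm:spread} on
$\Omega:=\{\ba\in\{-1,1\}^d:\ip\ba\bth>0\}$, with $q=O(R2^{-d}/\delta)$.

Let $n':=\lceil CR\ell/\delta\rceil$. Except with probability $e^{-cn'}$, our sample
contains a sample whose size is Poisson with mean $n'/2$. In the latter, each element
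of $\Omega$ occurs independently with probability $1-\exp(-n'2^{-d})\ge n'2^{-d-1}$. For
large $C$, this exceeds $48q\log_2(Rm^{20})$.
\end{proof}

\section{Hitting a point close to a facet}\label{sec:hit}

We can now show that a depth slightly above $\Delta$ suffices.

\begin{proposition}\label{prop:hit}
Fix $0<\eps\le\frac1{100}$. Let $\bth$ be good, let $m\ell^3\le n_0\le m^{3/2}\ell^{7/4}$,
and write $\Delta:=\Delta(n_0)$. Draw $n_0$ \emph{main} and $\lceil\eps n_0/2\rceil$
\emph{reserve} oriented vectors independently. Let $\bu\in\Gamma$ be any function of the
main vectors. Except with probability $m^{-15}$, the following holds: if
\[
 |\bu|\le4m\qquad\text{and}\qquad(1+0.9\eps)\Delta\le\ip\bu\bth\le2\Delta,
\]
then $\bu$ is the sum of a subset of the drawn vectors.
\end{proposition}

\begin{proof}
Denote the vectors by $\bg_j$. Put $Y_j:=\ip{\bg_j}\bth$, $\rho:=\rho(n_0)$ and
\[
 \delta:=\Big(1+\frac\eps4\Big)\frac{3m\ell}{\pi^2\rho},\qquad
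 \gamma:=K'\delta,\qquad\delta':=\frac{m\ell^{6/5}}{n_0},
\]
where $K'$ is a large constant. All three lie in $[m^{-2/3},1/\ell]$, and
$\gamma\le\delta'$. Note that $\Delta\asymp n_0\delta^2\asymp m\ell\delta$. In the first
two steps, each probabilistic claim fails with probability $O(e^{-m})$.

\emph{Step 1: Many different sums.}
Let $K$ be a large constant. For $k=1,\dots,K^2$, let bin $k$ consist of the main
indices with $Y_j\in(\frac{k-1}K\delta,\frac kK\delta]$. By Lemma~\ref{lem:slab}(ii) and
Chernoff's bound, its size is $N_k=(1+o(1))\rho\delta/K$. Condition on the bins. The
vectors in them are then independent and have slab distributions.

Let $\mathcal X$ be the family of sets that take exactly
$\lfloor N_k/(1+e^{k/K})\rfloor$ indices from bin $k$, for every $k$, and no others. If
$h$ is the binary entropy in nats, then
\[
 \int_0^\infty h\Big(\frac1{1+e^x}\Big)dx=\frac{\pi^2}6,\qquad
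 \int_0^\infty\frac{x\,dx}{1+e^x}=\frac{\pi^2}{12}.
\]
Our choice of $\delta$ gives $\rho\delta\pi^2/6=(1+\frac\eps4)\frac{m\ell}2$ and
$\rho\delta^2\pi^2/12=(1+\frac\eps4)^2\Delta$. Approximating the integrals by Riemann
sums, we see that for large $K$,
\[
 |\mathcal X|\ge m^{(1+\eps/8)m/2}\qquad\text{and}\qquad
 \sum_{j\in X}Y_j\le(1+0.7\eps)\Delta\quad\forall X\in\mathcal X.
\]
The bins contain $O(m\ell)$ indices, so a Hamming ball of radius $k_0$ contains
$e^{o(m)}$ subsets of them. Greedily select $\lceil m^{m/2}\ell^{-2m}\rceil$ members of
$\mathcal X$ at pairwise distance at least $k_0$. This selection depends only on the
bins.

Fix a selected set $X$. By \eqref{eq:crude}, the probability that another selected set
has the same sum is at most $2\ell^{-m}$. By Lemmas~\ref{lem:net}
and~\ref{lem:slab}(iii), $|\sum_{j\in X}\bg_j^\perp|=o(m\ell)$ except with probability
$e^{-m}$. By Markov's inequality, at least half of the selected sets have both a unique
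sum and this bound.

After applying $\bT_\gamma$, these sums lie in a ball of radius $O(m\ell)$. This ball
can be covered by $(C\ell)^d$ balls of radius $d$. Hence there are a point $\bz_0$ and
a set $F_0$ of subset sums of main vectors, all with the same number of summands, such
that
\[
 |F_0|\ge m^{m/2}\ell^{-4m},\qquad|\bT_\gamma(\bv-\bz_0)|\le d\quad\forall\bv\in F_0.
\]
In particular $|\bz_0^\perp|=o(m\ell)$ and
$-o(\Delta)\le\ip{\bz_0}\bth\le(1+0.7\eps+o(1))\Delta$.

\emph{Step 2: Moving the sums close to the target.}
Let $R_0:=\lceil m\ell^{1/10}\rceil$, let $\bar\ba$ be the mean of $\mu_{H_0,\delta'}$,
and put $\bz:=\bu-\bz_0-R_0\bar\ba$. Since $R_0\delta'=O(\ell^{-7/10}\Delta)$, the
assumptions on $\bu$ imply
\[
 |\bz^\perp|=o(m\ell)\qquad\text{and}\qquad0.1\eps\Delta\le\ip\bz\bth\le3\Delta.
\]
Let $J$ be the set of indices in the first half of the reserve with
$Y_j\in[\gamma,2\gamma]$, and let $\bm\Sigma:=\sum_{j\in J}\bg_j$. We have
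$|J|=(1+o(1))\eps\rho\gamma/4\asymp m\ell$. For large $K'$ this gives
$6\Delta\le\ip{\bm\Sigma}\bth\le C\Delta$. By Lemmas~\ref{lem:net}
and~\ref{lem:slab}(iii), $|\bm\Sigma^\perp|=o(m\ell)$ and
$\sum_{j\in J}|\ip\bom{\bT_\gamma\bg_j}|\ge cm\ell$ for all unit $\bom$. The latter
means that the zonotope $\sum_{j\in J}[-\bT_\gamma\bg_j,\bT_\gamma\bg_j]$ contains the
ball of radius $cm\ell$.

Put $w:=\ip\bz\bth/\ip{\bm\Sigma}\bth\in[c,\frac12]$. The vector $\bz-w\bm\Sigma$ is
orthogonal to $\bth$ and has length $o(m\ell)$. It therefore lies in
$w\sum_{j\in J}[-\bg_j,\bg_j]$, so $\bz=\sum_{j\in J}w_j\bg_j$ with
$w_j\in[0,2w]\subseteq[0,1]$. Applying Lemma~\ref{lem:round} to the vectors
$\bT_\gamma\bg_j$ gives a subset sum $\bz_1$ of $(\bg_j)_{j\in J}$ with
$|\bT_\gamma(\bz_1-\bz)|\le2d$.

\emph{Step 3: Exact completion.}
Let $F:=\bu-\bz_1-F_0$. The elements of $F$ lie in $\Gamma$ and have a common parity.
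Choose $R\in\{R_0,R_0+1\}$ with this parity. Since $\delta'\ge\gamma$, each $\bv\in F$
satisfies $|\bT_{\delta'}(\bv-R\bar\ba)|\le4d=o(R)$. So it is admissible for the width
$\delta'$. The second half of the reserve is independent of $F$. It contains at least
$\eps n_0/5$ vectors, whereas $R\ell/\delta'=O(n_0\ell^{-1/10})$. By
Lemma~\ref{lem:complete}, except with probability $2m^{-20}$ it has a subset sum in $F$.
Adding $\bz_1$ and the corresponding element of $F_0$ gives $\bu$.
\end{proof}

\section{Proof of the main theorem}

Fix $0<\eps\le\frac1{100}$. Note that $\kappa\le m/\ell^6$. By the volume formula for
zonotopes~\cite{She74},
\[
 V:=2^{-m}\operatorname{vol}(Z)=\sum_{|I|=m}|\det\bA_I|.
\]
Put $\bar V:=\binom nm\beta$. By \eqref{eq:CS} and \eqref{eq:weights}, with high
probability $\bar V/(2d)\le V\le m\bar V$.

We first compare lattice points with volume. We have $|\bP^T\bm\nu|\ge|\bm\nu|/2$. So
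Lemma~\ref{lem:net} and Khintchine's inequality show that with high probability
$\sum_j|\ip{\bA^j}{\bm\nu}|\ge cn|\bm\nu|$ for all $\bm\nu\in\setR^m$. Hence
$[-1,1]^m\subseteq rZ$ for $r:=C\sqrt m/n$. The cubes $\bb+[-1,1)^m$ with
$\bb\in\Lambda$ tile $\setR^m$, and so
\begin{equation}\label{eq:lattice}
 (\lambda-r)^mV\le|\Lambda\cap\lambda Z|\le(\lambda+r)^mV\qquad\forall\lambda\ge r.
\end{equation}
Here $mr=O(\sqrt\kappa/\ell)=o(1+\kappa)$. In particular $|\cL|=Ve^{o(1+\kappa)}$.

\subsection{Few values close to the boundary}

\begin{lemma}\label{lem:upper}
Suppose in addition that $n\le m^{3/2}\ell^{3/2}$, and let $\eta:=(1-\eps)\kappa/m$.
With high probability, $|\cD\setminus(1-\eta)Z|\le e^{-cm/\ell^4}V$.
\end{lemma}

\begin{proof}
Write $\rho:=\rho(n)$, $\Delta:=\Delta(n)$ and $\delta:=3m\ell/(\pi^2\rho)$. Then
$\Delta/\delta=\rho\delta\pi^2/12=m\ell/4$. For $|S|=m-1$, put
$Y_j:=|\ip{\bxi_j}{\bth_S}|$. If $\bth_S$ is good and $j\notin S$, the central limit
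theorem gives $\E Y_j=\sqrt{2/\pi}+o(1)$. Parts (i) and (ii) of Lemma~\ref{lem:slab} give
\[
 \E\ln(1+e^{-Y_j/\delta})=(1+o(1))\sqrt{2/\pi}\cdot\delta\pi^2/12.
\]
Call $S$ \emph{regular} if it is simple and
\[
 \sum_jY_j\le\Big(1+\frac\eps{10}\Big)\rho,\qquad
 \sum_{j\notin S}\ln(1+e^{-Y_j/\delta})\le\Big(1+\frac\eps{20}\Big)\frac{m\ell}4.
\]
By \eqref{eq:good} and Bernstein's inequality, $S$ is irregular with probability at most
$e^{-cm/\ell^4}$.

Let $v_S:=\frac1m\sum_{j\notin S}|\det\bA_{S\cup\{j\}}|$, so that $\sum_Sv_S=V$. For
simple $S$, the cones from the origin over its two facets have total volume $2^mv_S$.
The part of $Z$ outside the cones of regular sets thus has volume $2^mV'$, where
$V':=\sum_{S\text{ irregular}}v_S$. By \eqref{eq:CS} and Markov's inequality, with high
probability $V'\le e^{-cm/\ell^4}\bar V$.

Consider $\bb=\bA\bx\notin(1-\eta)Z$ and its cube, which lies in $(1+r)Z$. For at most
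$(1+r)^mV'$ such points $\bb$, the cube avoids all the infinite cones over facets of
regular sets. Otherwise the cube meets one of these cones, say with outer normal
$\bm\nu$, where $\bP^T\bm\nu=\pm\bth_S$. The support function of $Z$ at $\bm\nu$ is
$\sum_jY_j$. The cube avoids $(1-\eta-r)Z$, and so
$\ip{\bm\nu}\bb\ge(1-\eta-2r)\sum_jY_j$.

Our bound on $n$ gives $r=o(\eta)$. By \eqref{eq:delta}, $\bx$ therefore differs from a
fixed maximizer of $\ip{\bm\nu}{\bA\bx}$ on a set $X$ with
$\sum_{j\in X}Y_j\le(1-\frac\eps2)\Delta$. The number of such sets is at most
\[
 e^{(1-\eps/2)\Delta/\delta}\prod_{j=1}^n(1+e^{-Y_j/\delta})\le m^{(1-\eps/5)m/2}.
\]
There are at most $2\binom n{m-1}$ facets, so this case accounts for at most
$m^{-\eps m/20}\bar V$ points. Since $(1+r)^m\le e^{C\sqrt m}$ and $\bar V\le2dV$, the
lemma follows.
\end{proof}

\subsection{Many values further inside}

\begin{lemma}\label{lem:lower}
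With high probability, $|\cD|\ge e^{-(1+7\eps)\kappa-o(1)}V$.
\end{lemma}

\begin{proof}
Fix a partition $[n]=J_0\cup J_1$ with $|J_1|=\lceil\eps n\rceil$. We shrink only the
generators in $J_0$, which will keep our targets independent of the reserve. Let
$t_j:=1-\eta$ for $j\in J_0$ and $t_j:=1$ for $j\in J_1$, and put
\[
 Z_\eta:=\sum_jt_j[-\bA^j,\bA^j],\qquad
 W(\eta):=\sum_{|I|=m}(1-\eta)^{|I\cap J_0|}|\det\bA_I|.
\]
Define $\bar W(\eta)$ in the same way, with $\beta$ in place of each $|\det\bA_I|$. Set
\[
 \eta_0:=(1+6\eps)\frac\kappa m+\frac1{m\ell},\qquad\eta_1:=\eta_0+\frac{\ell^2}m.
\]
At most an $e^{-m}$ fraction of the sets $I$ have $|I\cap J_0|<m/2$. Hence
\[
 \bar W(\eta_1)\le e^{-\ell^2/2}\bar W(\eta_0)+e^{-m}\bar V\le2e^{-\ell^2/2}\bar W(\eta_0).
\]
By \eqref{eq:CS} and \eqref{eq:weights}, with high probability
$W(\eta_0)\ge\bar W(\eta_0)/(2d)$ and $W(\eta_1)=o(W(\eta_0))$.

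\emph{Parametrizing a shell.}
Consider tuples $(S,\bth,\eta,\bm s)$ with $|S|=m-1$, $\bth=\pm\bth_S$,
$\eta\in(\eta_0,\eta_1)$ and $\bm s\in(-1,1)^S$. For $j\notin S$ let $\bg_j=\pm\bxi_j$ be
oriented with respect to $\bth$, and for $j\in S$ let $\bg_j:=\bxi_j$. Define
\[
 \bz:=\sum_{j\notin S}t_j\bP\bg_j+\sum_{j\in S}t_js_j\bP\bg_j.
\]
If $S$ is simple, then $\bz$ lies in the relative interior of a facet of $Z_\eta$. With
high probability the columns in $J_0$ span $\setR^m$, so the boundaries of the $Z_\eta$
are pairwise disjoint. Different tuples with simple $S$ then give different points. The
Jacobian of $(\eta,\bm s)\mapsto\bz$ is
\[
 \mathcal J:=(1-\eta)^{|S\cap J_0|}\sum_{j\in J_0\setminus S}|\det\bA_{S\cup\{j\}}|.
\]
The sum of this expression over all $S$ is $-W'(\eta)$. Its total over all tuples,
summed over $S,\bth$ and integrated over $\eta,\bm s$, is therefore
$2^m(W(\eta_0)-W(\eta_1))$.

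Let $\bb\in\Lambda$ be the point whose cube contains $\bz$. A tuple \emph{works} if $S$
is simple and $\bb\in\cD$. We claim that for each fixed $S$, sign, $\eta$ and $\bm s$,
the tuple works with probability at least $1-m^{-14}$. Given the claim, \eqref{eq:CS}
shows that the tuples that do not work contribute at most $2^mm^{-7}\bar W(\eta_0)$ to
the total in expectation. With high probability they contribute $o(2^mW(\eta_0))$. The
points of the working tuples lie in $|\cD|$ cubes of volume $2^m$. Hence
\[
 |\cD|\ge(1-o(1))W(\eta_0)\ge(1-o(1))(1-\eta_0)^mV\ge e^{-(1+7\eps)\kappa-o(1)}V.
\]

\emph{Proof of the claim.}
By \eqref{eq:good} we may condition on $(\bxi_j)_{j\in S}$ with $\bth$ good, and it
suffices to show that $\bb\in\cD$. Let
\[
 n_0:=\Big\lceil\sqrt{(1+\eps)\tfrac3{4\pi}m^2\ell^2/\eta}\,\Big\rceil.
\]
Our range of $\eta$ gives $m\ell^3\le n_0\le\min\{m^{3/2}\ell^{7/4},(1-2\eps)n\}$. Choose
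a set $J$ of $n_0$ main indices in $J_0\setminus S$, and $\lceil\eps n_0/2\rceil$ reserve
indices in $J_1\setminus S$. Condition on all the other vectors.

The point $\bb_0:=\sum_j\bP\bg_j$ belongs to $\cD$, and $\bz=\bb_0-2\bP\sum_jw_j\bg_j$.
Here $w_j=\eta/2$ on $J_0\setminus S$, $w_j=0$ on $J_1\setminus S$, and $w_j\in[0,1]$ on
$S$. The integer vector $(\bb_0-\bb)/2$ is obtained by rounding the coordinates of
$\bP\sum_jw_j\bg_j$, so it does not depend on the reserve.

Apply Lemma~\ref{lem:round} to the indices in $(J_0\cup S)\setminus J$. This gives a set
$X_0$ with an error $\be$ satisfying $|\be|\le d$ and $|\ip\be\bth|\le\sqrt d$. The
rounding error of $(\bb_0-\bb)/2$ has a preimage under $\bP$ of length at most
$\sqrt m$. After adding a multiple of $\bm1$ that makes the first coordinate integral,
we obtain a vector
\[
 \bu=\frac\eta2\sum_{j\in J}\bg_j-\be+\be'\in\Gamma\quad\text{with}\quad|\be'|\le2\sqrt d
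 \quad\text{and}\quad\bP\Big(\bu+\sum_{j\in X_0}\bg_j\Big)=\frac{\bb_0-\bb}2.
\]
It is a function of the main vectors. By Lemma~\ref{lem:net}, except with probability
$e^{-m}$ we have $|\sum_{j\in J}\bg_j|\le2n_0$ and
$\sum_{j\in J}\ip{\bg_j}\bth=(1+o(1))\rho(n_0)$. Our range of $n_0$ gives
$\sqrt d=o(\Delta(n_0))$ and $\Delta(n_0)=o(m)$. It follows that $|\bu|\le4m$ and
$\ip\bu\bth=(1+\eps+o(1))\Delta(n_0)$.

By Proposition~\ref{prop:hit}, except with probability $m^{-15}$ there is a set $X$ of
main and reserve indices with $\bu=\sum_{j\in X}\bg_j$. Flipping the elements of
$X\cup X_0$ in the coloring that gives $\bb_0$ produces $\bb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemma~\ref{lem:lower} and $|\cL|=Ve^{o(1+\kappa)}$. If
$n>m^{3/2}\ell^{3/2}$, then $\kappa=o(1)$ and the upper bound is trivial. Otherwise,
Lemma~\ref{lem:upper} and \eqref{eq:lattice} give
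\[
 |\cD|\le\big(1-(1-\eps)\tfrac\kappa m+r\big)^mV+e^{-cm/\ell^4}V
 \le e^{-(1-\eps)\kappa+o(1+\kappa)}V.
\]
As $\eps$ was arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) and the first statement of (ii) are immediate. Part (iii) follows from
$\bar V/(2d)\le V\le m\bar V$. In case (ii), $\kappa$ is bounded and
$|\cD|=(e^{-\kappa}+o(1))V$. By Lemma~\ref{lem:upper}, all but $o(V)$ points of $\cD$ lie
in $\Lambda\cap(1-(1-\eps)\frac\kappa m)Z$. By \eqref{eq:lattice}, this set and its subset
$\Lambda\cap(1-\frac\kappa m)Z$ both have $(e^{-\kappa}+O(\eps\kappa)+o(1))V$ points.
Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Open problems and conjectures}

We have treated only uniformly random sets. In the model of~\cite{HR19}, each incidence
is present with probability $p\le\frac12$, and elements have expected frequency $t=pm$.
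The determinant of a typical basis is then roughly $t^{m/2}$, which suggests the
following.

\begin{openquestion}
Does Theorem~\ref{thm:main} hold for $t\ge C\log n$, with $\ln t$ in place of $\ln m$ in
the definition of $\kappa$?
\end{openquestion}

Above the threshold, our theorem says that the fraction of holes tends to zero, but it
gives no rate. The comparison \eqref{eq:lattice} with volume is too coarse for this.

\begin{openquestion}
Suppose that $m^{3/2}\ln m\ll n\le\mathrm{poly}(m)$. Is the fraction of holes
$(1+o(1))\kappa$?
\end{openquestion}

Finally, our argument concerns typical facets. The deepest holes may lie near
exceptional ones.

\begin{openquestion}
What is the order of the smallest $\eta$ for which $(1-\eta)Z$ contains no hole?
\end{openquestion}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We combine the linear algebra argument of Beck and Fiala with pairwise dependent
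rounding. First pass to a vertex of the polytope of weights that give the same sum
$\sum_jw_j\bg_j$. At most $d$ weights remain fractional.

As long as two weights are fractional, choose a nonzero direction in these two
coordinates that preserves $\sum_jw_j\ip{\bg_j}\bth$. Move with mean zero along this
direction to one of the two points where a weight becomes integral. The weights form a
martingale, so the expected squared lengths of the steps add up to at most $d/4$. A step
of length $x$ changes $\sum_jw_j\bg_j$ by a vector of squared length at most $2B^2x^2$.
By the orthogonality of martingale increments, some outcome has an error of length at
most $B\sqrt{d/2}$, and this error is orthogonal to $\bth$. Rounding the last fractional
weight adds a vector of length at most $B/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $\epsilon:=(m/k)^{1/4}=o(1)$, and take an $\epsilon$-net of the unit sphere with at
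most $(3/\epsilon)^d$ points. For fixed $\bu$, Bernstein's inequality shows that either
sum deviates from its expectation by more than $\epsilon k$ with probability at most
$4e^{-c\epsilon^2k}=4e^{-cm/\epsilon^2}$. A union bound over the net thus fails with
probability at most $e^{-m}$. The seminorm $\bu\mapsto\sum_j|\ip\bu{\ba_j}|$ is then
$O(k)$ on the net, and hence on the sphere. Consequently both sums and their expectations
are $O(k)$-Lipschitz in $\bu$, and the deviations are $O(\epsilon k)$ on the whole
sphere.
\end{proof}

\end{document}
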